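# Smooth Relaxations of Strictly M-convex Functions on Bounded Domains —Existence Theorems and Counterexamples—

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous relaxation of an M-convex function $g$ in integer variables is an M-convex function in real variables that agrees with $g$ at all integer points. The standard relaxation, the convex closure, is piecewise linear. We ask when a smooth one exists. Suppose that $g$ has a bounded domain and is strictly M-convex, that is, $g-\varepsilon\|x\|^2$ is M-convex for some $\varepsilon>0$. We prove that $g$ has a relaxation of class $C^\infty$ on the relative interior of every face of its domain. If the domain is cut out by a box, the relaxation can be a polynomial. Among M-convex functions with bounded domain, the strictly M-convex ones are exactly those whose small perturbations all extend to M-convex functions in real variables. Three examples show that neither strictness nor boundedness can be dropped, and that smoothness up to the boundary fails for general domains.

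## 1 Introduction

Moriguchi, Shioura, and Tsuchimura [7] minimize an M-convex function in integer variables by first minimizing a continuous relaxation and then correcting the result with the help of a proximity theorem. Their experiments carry out the first step by a quasi-Newton method, which calls for a smooth function. The existence theorem behind the approach, however, supplies only a piecewise linear function. This paper asks whether a smooth one exists.

**M-convex Functions** Let $n\ge2$, $N=\{1,\dots,n\}$, and $H=\{x\in\mathbf R^n\mid \sum_i x(i)=0\}$. Write $\chi_i$ for the $i$th unit vector. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}g$ is *M-convex* if, whenever $x,y\in\operatorname{dom}g$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies

$$g(x)+g(y)\ge g(x-\alpha(\chi_i-\chi_j))+g(y+\alpha(\chi_i-\chi_j))\tag{1.1}$$

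for $\alpha=1$. A convex function on $\mathbf R^n$ is *M-convex* if the same holds for all sufficiently small $\alpha\ge0$. The component sum is constant on the domain of such a function. After an integral translation we may, and always do, assume $\operatorname{dom}g\subseteq H$.

A *relaxation* of $g$ is a closed proper M-convex function $f$ on $\mathbf R^n$ with $f=g$ on $\mathbf Z^n$. The convex closure of $g$ is a relaxation, and it is polyhedral when $\operatorname{dom}g$ is bounded ([8, Sections 6.10 and 6.11], [7, Theorem 1.3]).

**Smooth Relaxations** Sometimes the formula defining $g$ is itself a smooth relaxation. This happens for laminar convex functions with smooth summands [7], and for quadratic M-convex functions on $H\cap\mathbf Z^n$ [4, 10]. It already fails for network flows.

**Example 1.1.** Take a directed triangle in which a flow $\xi$ of either sign on an arc costs $\xi^2$. The minimum cost of a real flow with boundary $x\in H$ is $\|x\|^2/3$. The minimum cost of an integral flow is $\lceil\|x\|^2/3\rceil$. Both functions are M-convex, but the first is not a relaxation of the second. □

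For ordinary convexity, smooth interpolation is well understood; see Carnicer [3] for finite data and Azagra–Mudarra [1] for Whitney-type theorems. For finite, strictly convex data, one takes a maximum of supporting affine functions and convolves it with a kernel. M-convexity is preserved neither by maxima nor by sums, so this argument is unavailable. Infimal convolution with a separable quadratic function does preserve M-convexity, but it changes the values at integer points. One cannot simply offset the change by perturbing $g$ in advance, because for $n\ge4$ the exchange axiom forces *equations* among these values (Remark 2.5).

Recent work on the relaxation approach includes an evaluation algorithm for the convex closure [6]. We know of no earlier general result on smooth M-convex relaxations.

**Our Results** We introduce strict M-convexity, which holds for $g+\varepsilon\|x\|^2$ whenever $g$ is M-convex and $\varepsilon>0$. For a strictly M-convex $g$ with bounded domain we prove the following.

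- The function $g$ has a relaxation that is smooth on the relative interior of every face of the convex hull of $\operatorname{dom}g$ (Theorem 2.2).
- Every function close to $g$ on $\operatorname{dom}g$ is interpolated by a polynomial that is M-convex on a prescribed box. This property characterizes strict M-convexity (Theorem 2.3).
- If $\operatorname{dom}g$ is cut out by a box, then $g$ has a polynomial relaxation (Corollary 2.4).

The proof selects a polyhedral interpolant whose values at integer points can be varied in as many directions as possible. We show that the error caused by smoothing lies in the space of these directions, and can therefore be cancelled exactly.

Section 2 states the theorems, Section 3 gives the counterexamples, and Section 4 contains the proofs. Section 5 discusses what remains open.

**Definitions and Notation** The norm $\|\cdot\|$ is Euclidean, $q(x)=\|x\|^2$, $\mathbf 1=(1,\dots,1)$, and $\Phi=\{\chi_i-\chi_j\mid i\ne j\}$. A *box* is a product of compact intervals. A function is *M-convex on* a set if it becomes M-convex when given the value $+\infty$ elsewhere. Derivatives of a function on a convex set are taken within its affine hull. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

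We use the following known facts.

**(F1)** A closed proper convex $f$ with $\operatorname{dom}f\subseteq H$ is M-convex if and only if $f^\bullet$ is submodular [9]. Such a conjugate is invariant under adding multiples of $\mathbf 1$, and we call it *L-convex*.

**(F2)** Both kinds of M-convexity are preserved by adding a separable convex function and by restricting to a box that meets the domain. In integer variables, M-convexity is also preserved by infimal convolution, provided that the value $-\infty$ does not occur [8, Sections 6.4 and 6.11].

**(F3)** Suppose that a function on $\mathbf Z^n$ has the same domain as some M-convex function. It is M-convex if and only if, for all $x,y$ in its domain with $\|x-y\|_1=4$, inequality (1.1) holds with $\alpha=1$ for some $i,j$ with $x(i)>y(i)$ and $x(j)<y(j)$ [8, Theorem 6.4].

**(F4)** Let $f$ be closed proper M-convex, let $d,d'\in\Phi$ satisfy $\langle d,d'\rangle>0$, and let $s,t\ge0$. Then

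$$f(y+sd+td')+f(y)\ge f(y+sd)+f(y+td').$$

This is convexity if $d=d'$, and a case of [9, Proposition 3.12] (see [7, Theorem 4.1]) otherwise.

## 2 Existence Theorems

An M-convex function $g$ in integer variables is *strictly M-convex* if

$$g(y+d+d')+g(y)>g(y+d)+g(y+d')\tag{2.1}$$

whenever $d,d'\in\Phi$, $\langle d,d'\rangle>0$, and $y,\,y+d+d'\in\operatorname{dom}g$. The weak form of (2.1) is part of the exchange axiom. The sum of any M-convex function and a separable strictly convex function is strictly M-convex.

**Proposition 2.1.** *An M-convex function $g$ with bounded domain is strictly M-convex if and only if $g-\varepsilon q$ is M-convex for some $\varepsilon>0$.*

*Proof.* Each inequality in (F3) is the weak form of (2.1) for some $d,d'\in\Phi$ with $\langle d,d'\rangle\ge0$. For $q$, the left side of (2.1) exceeds the right side by $2\langle d,d'\rangle$. Subtracting $\varepsilon q$ therefore affects only the finitely many inequalities with $\langle d,d'\rangle>0$, and reduces the slack in each by $2\varepsilon$ or $4\varepsilon$. □

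**Theorem 2.2.** *Let $g$ be strictly M-convex with bounded domain, and let $B$ be the convex hull of $\operatorname{dom}g$. Then $g$ has a relaxation $f$ with the following properties.*

(i) *The domain of $f$ is $B$, and $f$ is continuous on $B$.*

(ii) *On the relative interior of every face of $B$, including $B$ itself, $f$ is of class $C^\infty$ with positive definite Hessian.*

(iii) *The minimizer of $f$ is unique and lies in the relative interior of $B$.*

*Proof.* See Section 4.3. □

By (i), this relaxation satisfies the assumption (A2) made in the algorithm of [7].

**Theorem 2.3.** *Let $g$ be M-convex, with $\operatorname{dom}g$ contained in a box $C$. The following are equivalent.*

(a) *The function $g$ is strictly M-convex.*

(b) *Every function $\operatorname{dom}g\to\mathbf R$ sufficiently close to $g$ is the restriction of a polynomial that is M-convex on $C\cap H$.*

(c) *Every function $\operatorname{dom}g\to\mathbf R$ sufficiently close to $g$ is the restriction of a closed proper M-convex function.*

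*Proof.* See Section 4.4. □

**Corollary 2.4.** *If $g$ is strictly M-convex and $\operatorname{dom}g=C\cap H\cap\mathbf Z^n$ for a box $C$, then $g$ has a relaxation with domain $C\cap H$ that is given there by a polynomial.*

**Remark 2.5.** Let $i,j,k,l$ be distinct, and suppose that $\operatorname{dom}g$ contains the six points obtained by adding two of $\chi_i,\chi_j,\chi_k,\chi_l$ to a fixed vector. They form three antipodal pairs, and M-convexity forces the two smallest of the three sums of values to be equal. Hence almost no function on $\operatorname{dom}g$ is M-convex.

It is observed in [7, Remark 2.4] that the discretization of an M-convex function need not be M-convex. Theorem 2.3 shows how far this goes: on a bounded domain and near a strictly M-convex function, discretizations obey no constraint at all. □

## 3 Counterexamples

The first example shows that strict M-convexity cannot be replaced by strict convexity.

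**Example 3.1.** Let $n=3$, and let $g(x)=\lceil q(x)/3\rceil$ on the points of $H\cap\mathbf Z^3$ with $\|x\|_\infty\le2$. By Example 1.1, $g$ is M-convex.

The difference $g-q/3$ takes only the values $0$ and $1/3$. The affine function $\ell_z(x)=g(z)+\frac23\langle z,x-z\rangle$ therefore satisfies

$$g(x)-\ell_z(x)\ge(\|x-z\|^2-1)/3>0\qquad(x,z\in\operatorname{dom}g,\ x\ne z).$$

Thus $\max_z\ell_z$ extends $g$ and is affine near each point of $\operatorname{dom}g$. Convolution with a narrow symmetric kernel gives a $C^\infty$ convex extension.

Now let $f$ be any relaxation of $g$. Put $d=\chi_1-\chi_2$, and let $d'$ be $\chi_1-\chi_3$ or $\chi_3-\chi_2$. Since $g(d+d')+g(0)=2=g(d)+g(d')$, (F4) is an equality on the parallelogram spanned by $d$ and $d'$. The slack in (F4) is nonnegative and additive under subdivision of a parallelogram, so

$$f(d+td')-f(d)=f(td')-f(0)\qquad(0\le t\le1).$$

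Suppose that $f$ is differentiable at $0$ and $\pm d$. The two choices of $d'$ span $H$, so $\nabla f(d)=\nabla f(0)$. In the same way $\nabla f(-d)=\nabla f(0)$. Then $f$ is affine on $[-d,d]$, although its values at $-d,0,d$ are $1,0,1$. Hence every relaxation fails to be differentiable at one of these three interior points. □

The second example shows that boundedness is needed, even for laminar convex functions.

**Example 3.2.** Let $n=4$, and consider the strictly M-convex function

$$g(x)=3\,|x(1)+x(2)|+\sum_{i=1}^4\sqrt{1+x(i)^2}\qquad(x\in H\cap\mathbf Z^4).$$

Let $f$ be a relaxation. Put $d=\chi_1-\chi_3$ and $z=(-R,R,R,-R)$, where $R$ is a positive integer, and let $0\le s\le1$. Apply (F4) with $d'=\chi_1-\chi_2$ and with $d'=\chi_4-\chi_3$, and then use convexity along $d$. This gives

$$\begin{aligned}f(sd)-f(0)&\ge f(z+sd)-f(z)\\&\ge[g(z+d)-g(z)]-(1-s)[g(z+2d)-g(z+d)].\end{aligned}$$

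Both brackets tend to $1$ as $R\to\infty$, so $f(sd)-f(0)\ge s$. Since $g$ is even, the same argument gives $f(-sd)-f(0)\ge s$. No relaxation is differentiable at $0$. □

The third example shows that the smoothness in Theorem 2.2 cannot in general be extended to the boundary, as it is for boxes.

**Example 3.3.** Let $n=5$, read indices modulo $5$, and put $d_k=\chi_k-\chi_{k+1}$ and $x_\xi=\sum_k\xi_kd_k$. Define

$$g(x)=q(x)+3\min\{\|\xi\|^2\mid \xi\in\{-1,0,1\}^5,\ x_\xi=x\}.$$

The second term is a minimum flow cost, so $g$ is strictly M-convex. Here $B=\{x_\xi\mid\xi\in[-1,1]^5\}$. Suppose that a $C^1$ function $f$ on a neighborhood of $B$ is M-convex on $B$ and agrees with $g$ on $\operatorname{dom}g$. Put $a_k(\xi)=\langle\nabla f(x_\xi),d_k\rangle$, so that $\sum_ka_k(\xi)=0$.

Let $l=k\pm2$. Fix the three entries of $\xi$ other than $\xi_k,\xi_l$ at values $\pm1$, with $\xi_{k-1}\ne\xi_{k+1}$. The points $x_\xi$ then form a rectangular face of $B$. Both points produced by an exchange (1.1) between points of this face must lie in the face, so $i=k$ forces $j=k+1$. Hence $a_k(\xi)\ge a_k(\xi')$ on the face whenever $\xi_k>\xi'_k$. By continuity, $a_k$ does not depend on $\xi_l$ there.

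Sum the identity $\sum_ka_k(\xi)=0$ over the five cyclic shifts of $(1,1,1,-1,-1)$, and subtract its sum over the shifts of $(1,1,-1,-1,-1)$. For each $k$, the same four nonconstant triples $(\xi_{k-1},\xi_k,\xi_{k+1})$ occur once in each family. Each has $\xi_{k-1}\ne\xi_{k+1}$, and the two vectors containing it differ only in one position $l=k\pm2$. These terms cancel.

The remaining terms have constant triples. For the triple $(1,1,1)$, convexity gives $a_k(\xi)\ge g(x_\xi)-g(x_\xi-d_k)=1$. For $(-1,-1,-1)$ it gives $a_k(\xi)\le-1$. We obtain $0\ge10$, a contradiction. □

## 4 Proofs

In Sections 4.1–4.3, $g$ is strictly M-convex with bounded domain $X$. Let $B$ be the convex hull of $X$, so that $B\cap\mathbf Z^n=X$, and let $\sigma(p)=\max_{x\in B}\langle p,x\rangle$. We work with conjugates, because L-convexity is preserved by averaging.

Let $\mathcal P$ be the set of conjugates of polyhedral M-convex functions with domain $B$. Equivalently, $\mathcal P$ consists of the polyhedral L-convex functions $h:\mathbf R^n\to\mathbf R$ for which $h-\sigma$ is bounded. It contains $\sigma$ and is closed under convex combinations and translations of the argument.

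Let $\overline{\mathcal P}$ be its closure under uniform convergence on $\mathbf R^n$. The members of $\overline{\mathcal P}$ are L-convex, and their conjugates have domain $B$. In particular they share a Lipschitz constant $L$. For $h\in\overline{\mathcal P}$ put

$$\operatorname{val}(h)=h^\bullet|_X\in\mathbf R^X.$$

Let $\Gamma$ be the standard Gaussian density on $\mathbf R^n$. Let $\gamma_\delta$ be a smooth radial probability density that is positive exactly on the open ball of radius $\delta$. If $h\in\mathcal P$, then $h*\Gamma$ and $h*\gamma_\delta$ lie in $\overline{\mathcal P}$: since $h$ is Lipschitz, they are uniform limits of finite convex combinations of translates of $h$.

Both theorems follow from the next statement.

**Proposition 4.1.** *There are $\varepsilon>0$ and a function $\Psi$ with $\operatorname{val}(\Psi)=g-\varepsilon q$, such that $\Psi$ is a finite convex combination of $\sigma*\Gamma$, with positive weight, and of functions $h*\gamma_\delta$ with $h\in\mathcal P$ and $\delta>0$.*

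Gaussian smoothing of a support function is a known device (see, e.g., [2]). The content of the proposition is the exact interpolation.

We shall use Hoffman's bound [5]: for a fixed matrix $M$, the distance from $p$ to a nonempty polyhedron $\{p'\mid Mp'\le b\}$ is at most a constant, depending only on $M$, times the largest violation of $Mp\le b$. Also, the set of $b$ for which this polyhedron is nonempty is closed.

### 4.1 Reversing a Perturbation

Consider a continuous piecewise affine function with finitely many pieces. Its *bend* across a facet with unit normal $\nu$ is the increase of its derivative in direction $\nu$ on crossing the facet in that direction. Its distributional Hessian is the sum over the facets of the bend times $\nu\nu^{\mathsf T}$ times surface measure.

A nonzero multiple of $\nu\nu^{\mathsf T}$ has zero row sums and nonpositive off-diagonal entries exactly when the multiple is positive and $\nu$ is parallel to a vector in $\Phi$. We obtain the following criterion.

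**(B)** Such a function, if invariant along $\mathbf 1$, is L-convex if and only if it bends only across hyperplanes $p(i)-p(j)=\text{const}$ and all its bends are nonnegative.

For a map $\pi:X\to\mathbf R^n$, let $\mathcal P(\pi)$ be the set of $h\in\mathcal P$ that are affine with gradient $x$ near $\pi(x)$, for every $x\in X$. This set is convex, and on it

$$\operatorname{val}(h)(x)=\langle\pi(x),x\rangle-h(\pi(x))$$

depends affinely on $h$. Hence $D(\pi)=\operatorname{val}(\mathcal P(\pi))$ is convex. For $v\in D(\pi)$ we define the linear space

$$V(v,\pi)=\{c\in\mathbf R^X\mid v\pm\theta c\in D(\pi)\text{ for some }\theta>0\}.$$

The next lemma says that a one-sided perturbation becomes two-sided at the price of a small multiple of $q$.

**Lemma 4.2.** *Let $Z\subseteq B$ be finite, and let*

$$h_t(p)=\max_{z\in Z}\{\langle p,z\rangle-b_t(z)\}\qquad(0\le t\le t_0)$$

*be functions in $\mathcal P$, where each $b_t(z)$ is continuous in $t$. Suppose that $h_0\in\mathcal P(\pi)$. For every sufficiently small $\eta>0$, all sufficiently small $t>0$ satisfy*

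$$\operatorname{val}(h_t)-\operatorname{val}(h_0)\in V(\operatorname{val}(h_0)+\eta q,\ \pi).$$

*In particular, $\operatorname{val}(h_0)+\eta q\in D(\pi)$.*

*Proof.* Let $\varphi$ be the piecewise linear interpolant of $\alpha\mapsto\alpha^2$ whose nodes are the integers and the components of the points of $Z$. Put

$$\hat q(x)=\sum_k\varphi(x(k)),\qquad \hat h=(h_0^\bullet+\eta\hat q)^\bullet.$$

Then $\hat h\in\mathcal P$ by (F2), and $\operatorname{val}(\hat h)=\operatorname{val}(h_0)+\eta q$. We show that wherever $h_0$ or $h_t$ bends, so does one of finitely many small translates of $\hat h$.

Consider $z,z'\in Z$ such that $z-z'$ is a nonzero multiple of some $\chi_i-\chi_j$. Let $W_t$ be the set of $p$ at which both $z$ and $z'$ attain the maximum defining $h_t$. It is a polyhedron whose constraint matrix does not depend on $t$. It is invariant along $\mathbf 1$, and $p(i)-p(j)$ is constant on it.

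If $W_0$ is empty, then so is $W_t$ for small $t$, and we discard the pair. Otherwise, by Hoffman's bound, every point of $W_t$ is within $L_\infty$ distance $\rho(t)$ of $W_0$, where $\rho(t)\to0$ as $t\to0$.

Choose a segment $I\subseteq[z,z']$ of positive length on which the $i$th and $j$th components avoid the nodes. All other components are nodes throughout $I$. Hence $\partial\hat q$ is the same set $K$ at all points of $I$, and

$$K\supseteq\{\zeta+e\mid e(i)=e(j)=0,\ \|e\|_\infty\le r\}$$

for some $\zeta$ and $r>0$ independent of $\eta$ and $t$. Since $W_0\subseteq\partial h_0^\bullet(y)$ for every $y\in I$, we have

$$I\subseteq\partial\hat h(p)\qquad(p\in W_0+\eta K).\tag{4.1}$$

Take $t$ so small that $2\rho(t)\le\eta r$ for every pair. Let $\tau\in\{0,t\}$ satisfy $W_\tau\neq\emptyset$. Write $p\in W_\tau$ as $p_0+e$, with $p_0\in W_0$ and $\|e\|_\infty\le\rho(t)$. The number $\beta=e(i)-e(j)$ does not depend on $p$. With $a=\eta\zeta-\beta\chi_i$ we get

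$$p+a=(p_0+e(j)\mathbf 1)+\eta\zeta+(e-e(j)\mathbf 1-\beta\chi_i)\in W_0+\eta K.\tag{4.2}$$

Let $A$ consist of $0$ and the vectors $\pm a$ obtained from all pairs and both values of $\tau$. Its elements have norm $O(\eta)$. For $\theta>0$ define

$$u_\pm(p)=\frac1{|A|}\sum_{a\in A}\hat h(p+a)\ \pm\ \theta\,(h_t(p)-h_0(p)).$$

By (B), all terms are affine on the chambers of one finite arrangement of hyperplanes $p(i)-p(j)=\text{const}$. Let $p$ lie on exactly one of them. The bend at $p$ of each convex function involved is the length of its subdifferential at $p$.

If neither $h_0$ nor $h_t$ bends at $p$, the bend of $u_\pm$ is nonnegative. Otherwise $p$ lies in one of the sets $W_\tau$. By (4.1) and (4.2), the bend of $u_\pm$ is then at least

$$\operatorname{length}(I)/|A|-\theta\operatorname{diam}B.$$

This is nonnegative for all pairs when $\theta$ is small. Since $u_\pm-\sigma$ is bounded, (B) gives $u_\pm\in\mathcal P$.

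Finally, fix $x\in X$. The set $\partial h_0^\bullet(x)$ contains a ball around $\pi(x)$, and $\partial\hat h^\bullet(x)$ contains a translate of that ball by a vector of norm $O(\eta)$. For small $\eta$, therefore, $\hat h$ is affine with gradient $x$ on an open ball containing $\pi(x)+A$. The maximum defining $h_0(\pi(x))$ is attained only at $z=x$, and the same holds for $h_t$ when $t$ is small. Hence $u_\pm\in\mathcal P(\pi)$. Since $A=-A$,

$$\operatorname{val}(u_\pm)=\operatorname{val}(h_0)+\eta q\pm\theta(\operatorname{val}(h_t)-\operatorname{val}(h_0)).\qquad\square$$

### 4.2 Proof of Proposition 4.1

Let $\bar q$ be the separable piecewise linear interpolant of $q$ with nodes at the integers. For $h\in\mathcal P$ and $\alpha>0$ put $T_\alpha h=(h^\bullet+\alpha\bar q)^\bullet\in\mathcal P$. Then $\operatorname{val}(T_\alpha h)=\operatorname{val}(h)+\alpha q$, and

$$\partial(T_\alpha h)^\bullet(x)=\partial h^\bullet(x)+2\alpha x+[-\alpha,\alpha]^n\qquad(x\in X).\tag{4.3}$$

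Call $(\varepsilon,\pi)$ *admissible* if $\varepsilon>0$ and $g-\varepsilon q\in D(\pi)$. Admissible pairs exist. Indeed, by Proposition 2.1 we can choose $\varepsilon$ so that $g-2\varepsilon q$ is M-convex. Apply $T_\varepsilon$ to the conjugate of its convex closure, and choose $\pi(x)$ in the interior of the set (4.3).

Fix an admissible pair for which

$$V=V(v,\pi),\qquad v=g-\varepsilon q,$$

has the **largest possible dimension** $m$.

Choose $k_0,\dots,k_m\in\mathcal P(\pi)$ whose value vectors are the vertices of an $m$-simplex in $v+V$ with barycenter $v$. For $c$ in a small open neighborhood $U$ of $0$ in $V$, let $h^c$ be the convex combination of the $k_l$ with $\operatorname{val}(h^c)=v+c$. We take $U$ so small that all weights are at least $1/(2m+2)$. Then $h^c-wh^0$ is a nonnegative combination of the $k_l$ for $0\le w\le1/2$.

For $x\in X$ and $\psi\in\overline{\mathcal P}$ define

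$$P_x=\partial(h^0)^\bullet(x),\qquad E(\psi)(x)=\inf_{p\in P_x}\{\psi(p)-h^0(p)\}.$$

The map $E:\overline{\mathcal P}\to\mathbf R^X$ is continuous under uniform convergence. It measures the error caused by mixing in $\psi$.

**Claim 1:** There is $w_0\in(0,1/2]$ such that, for $c\in U$, $\psi\in\overline{\mathcal P}$, and $0<w\le w_0$, the function $u=h^c+w(\psi-h^0)\in\overline{\mathcal P}$ satisfies

$$\operatorname{val}(u)=v+c-wE(\psi).$$

Moreover, any point attaining the infimum $E(\psi)(x)$ belongs to $\partial u^\bullet(x)$.

[Proof of Claim 1] Fix $x$, and put $e^c(p)=h^c(p)-\langle p,x\rangle+v(x)+c(x)$. This is a convex combination of the nonnegative functions $k_l(p)-\langle p,x\rangle+k_l^\bullet(x)$. The zero set of $e^0$ is $P_x$, so all these functions vanish on $P_x$.

By the choice of $U$ and Hoffman's bound, there is $\kappa>0$, independent of $c$ and $x$, with

$$e^c(p)\ge\tfrac12e^0(p)\ge\kappa\operatorname{dist}(p,P_x).\tag{4.4}$$

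The function $\psi-h^0$ is $2L$-Lipschitz. If $2Lw\le\kappa$, projecting $p$ onto $P_x$ therefore does not increase $e^c+w(\psi-h^0)$. The infimum of this function over $\mathbf R^n$ is thus $wE(\psi)(x)$, and both assertions follow. [End of Claim 1]

**Claim 2:** $E(\psi)\in V$ for every $\psi\in\overline{\mathcal P}$.

[Proof of Claim 2] By continuity it suffices to treat $\psi\in\mathcal P$. Suppose that $E(\psi)\notin V$.

We join $h^0$ to $\psi$ by a path through $\sigma$. For $-1\le s\le1$, let $\psi_s\in\mathcal P$ be the conjugate of the function with domain $B$ that equals $|s|(h^0)^\bullet$ if $s\le0$ and $s\psi^\bullet$ if $s\ge0$. This path is continuous under uniform convergence, and the gradients of all the $\psi_s$ lie in one finite set. Since $E(\psi_{-1})=0$, there is a largest $s_*$ with $E(\psi_{s_*})\in V$, and $s_*<1$.

Choose $w\in(0,w_0]$ so that $c_*=wE(\psi_{s_*})\in U$, and put

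$$u_{c,s}=h^c+w(\psi_s-h^0)\in\mathcal P.$$

On $P_x$ the function $\psi_{s_*}-h^0$ is polyhedral and bounded, so it has a minimizer $p_x$. By Claim 1, $p_x\in\partial u_{c,s_*}^\bullet(x)$ for every $c\in U$.

Put $\pi'(x)=p_x+\varepsilon x$. Let $\eta\in(0,\varepsilon/2)$ be small, and put $v'=g-(\varepsilon/2-\eta)q$. By (4.3), the function $T_{\varepsilon/2+\eta}u_{c,s_*}$ belongs to $\mathcal P(\pi')$ for every $c\in U$. Its value vector is $v'+c-c_*$. Hence $(\varepsilon/2-\eta,\pi')$ is admissible, and

$$V\subseteq V(v',\pi').\tag{4.5}$$

We now check that Lemma 4.2 applies to $h_t=T_{\varepsilon/2}u_{c_*,s_*+t}$ and $\pi'$. We have $h_0\in\mathcal P(\pi')$ by (4.3). The gradients of the functions $u_{c_*,s}$ lie in one finite set $Z_1\subseteq B$. Thus $B$ is covered by convex hulls of subsets of $Z_1$ on each of which $u_{c_*,s}^\bullet$ is affine.

Let $Z$ consist of the vertices of all intersections of an integral unit cube with the convex hull of a subset of $Z_1$. This finite set does not depend on $t$, and

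$$h_t(p)=\max_{z\in Z}\{\langle p,z\rangle-h_t^\bullet(z)\}.$$

The values $h_t^\bullet(z)$ are continuous in $t$, because conjugation does not increase uniform distances.

For small $\eta$ and then small $t>0$, Lemma 4.2 and Claim 1 give

$$w\,(E(\psi_{s_*})-E(\psi_{s_*+t}))\in V(v',\pi').$$

This vector is not in $V$, by the choice of $s_*$. Together with (4.5), this contradicts the maximality of $\dim V$. [End of Claim 2]

It remains to choose $\psi$ and to smooth the polyhedral part. Take $\delta>0$ so that, for every $x\in X$, the ball of radius $\delta$ around $\pi(x)$ lies in $P_x$. Let $P_x^\circ$ be the set of points whose closed ball of radius $\delta/2$ lies in $P_x$. For $0<\lambda<1$ put

$$\psi=(1-\lambda)\,h^0*\gamma_\delta+\lambda\,\sigma*\Gamma .$$

**Claim 3:** For small $\lambda$, the infimum defining $E(\psi)(x)$ is unchanged if $P_x$ is replaced by $P_x^\circ$.

[Proof of Claim 3] The function $b=h^0*\gamma_\delta-h^0$ vanishes at $\pi(x)\in P_x^\circ$, and it equals $e^0*\gamma_\delta$ on $P_x$.

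If $p\in P_x\setminus P_x^\circ$, there is a unit vector $\nu$ with $\langle\nu,p'-p\rangle\le\delta/2$ for all $p'\in P_x$. By (4.4),

$$b(p)\ge\kappa\int\max\{\langle\nu,\xi\rangle-\delta/2,\,0\}\,\gamma_\delta(\xi)\,d\xi=:b_0>0,$$

where $b_0$ does not depend on $\nu$. Since $\psi-h^0=(1-\lambda)b+\lambda(\sigma*\Gamma-h^0)$, it suffices to have $(1-\lambda)b_0>2\lambda\sup|\sigma*\Gamma-h^0|$. [End of Claim 3]

Fix such a $\lambda$. By Claim 2 we can choose $w\in(0,w_0]$ with $c=wE(\psi)\in U$. Put

$$u=(h^c-wh^0)+w\psi,\qquad \Psi=(h^c-wh^0)*\gamma_{\delta/2}+w\psi.$$

Claim 1 gives $\operatorname{val}(u)=v$. The function $h^c-wh^0$ is convex, and it is affine on each $P_x$. Hence $\Psi\ge u$ by Jensen's inequality, with equality on each $P_x^\circ$. By the proof of Claim 1 and by Claim 3, the supremum defining $u^\bullet(x)$ may be taken over $P_x^\circ$. Therefore $\operatorname{val}(\Psi)=v=g-\varepsilon q$, and $\Psi$ has the required form. □

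### 4.3 Proof of Theorem 2.2

Take $\varepsilon$ and $\Psi$ from Proposition 4.1, and put $f=\Psi^\bullet+\varepsilon q$. By (F1) and (F2), $f$ is a relaxation of $g$ with domain $B$. A closed convex function that is finite on a polytope is continuous on it [11, Theorem 10.2]. This proves (i).

Let $Q$ be a face of $B$, say the set of maximizers of $\langle\nu,\cdot\rangle$, and let $S$ be the linear space parallel to $Q$. For $h\in\overline{\mathcal P}$, continuity of $h^\bullet$ on $B$ gives

$$h_Q(p):=\max_{x\in Q}\{\langle p,x\rangle-h^\bullet(x)\}=\lim_{t\to\infty}\{h(p+t\nu)-t\sigma(\nu)\}.$$

The limit is monotone, so it commutes with our convolutions. Hence $\Psi_Q$ is a convex combination of smooth convex functions in which $\sigma_Q*\Gamma$ has positive weight.

For $d\in S\setminus\{0\}$, the support function $\sigma_Q$ of $Q$ is not affine along $d$. Its second derivative along $d$ is therefore a nonzero nonnegative measure, whose convolution with $\Gamma$ is positive everywhere. So the Hessian of $\Psi_Q$ is positive definite on $S$. Along $S^\perp$ the gradient of $\Psi_Q$ is constant.

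It follows that $\nabla\Psi_Q$ maps $S$ diffeomorphically onto a subset of $Q$ that is open in the affine hull of $Q$. The image is the whole relative interior of $Q$, because the restriction of $\Psi^\bullet$ to $Q$ has a subgradient at each relative interior point. The inverse map is the gradient of that restriction. This proves (ii).

The case $Q=B$ also shows that $\Psi^\bullet$, and hence $f$, has no subgradient on the relative boundary of $B$. No such point is a minimizer. Since $f$ is strictly convex and continuous on $B$, (iii) follows. □

### 4.4 Proof of Theorem 2.3

Clearly (b) implies (c). If $g$ satisfies some instance of (2.1) with equality, then lowering $g(y)$ slightly gives values that violate (F4). Hence (c) implies (a).

Assume (a). Choose a positive integer $R$ so that $C\cap H$ lies in the relative interior $B^\circ$ of the simplex $B=\{x\in H\mid x\ge-R\mathbf 1\}$. Let $g_0=g-\varepsilon_0q$ be M-convex, with $\varepsilon_0>0$. For $x\in B\cap\mathbf Z^n$ put

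$$g_1(x)=\varepsilon_0q(x)+\min_{y\in\operatorname{dom}g}\{g_0(y)+K\|x-y\|_1\}.$$

By (F2), $g_1$ is strictly M-convex, and for large $K$ it agrees with $g$ on $\operatorname{dom}g$. Apply Proposition 4.1 to $g_1$, and put $f_1=\Psi^\bullet$. Thus $f_1=g-\varepsilon q$ on $\operatorname{dom}g$.

Here $\sigma(p)=nR\max_ip(i)-R\sum_ip(i)$. For $i\ne j$, the distribution $-\partial_i\partial_j\sigma$ is a nonzero nonnegative measure. So all off-diagonal entries of the Hessian of $\sigma*\Gamma$ are negative everywhere. The same is true for $\Psi$, since its other summands are submodular.

By Section 4.3, $f_1$ has the following property at each point of $B^\circ$.

**(N)** The Hessian is positive definite on $H$, and its inverse, extended by zero on $\mathbf 1$, has negative off-diagonal entries.

Let $\omega$ be a smooth function with compact support in $B^\circ$ that equals $1$ on $C\cap H$. Property (N) is an open condition on the Hessian. Hence there is $\delta_1>0$ such that

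$$f_2=f_1+\omega\,(P-f_1)$$

satisfies (N) on $B^\circ$ for every polynomial $P$ within $C^2$ distance $\delta_1$ of $f_1$ on the support of $\omega$.

Such an $f_2$ is closed and convex with domain $B$. It coincides with $f_1$ near the relative boundary, and so has no subgradient there. Thus $\nabla f_2$ is a diffeomorphism from $B^\circ$ onto $H$. By (N), $f_2^\bullet$ is smooth with negative mixed second derivatives, and hence submodular. By (F1), $f_2$ is M-convex. By (F2), $P+\varepsilon q$ is M-convex on $C\cap H$.

Polynomials approximate $f_1$ arbitrarily well in the $C^2$ norm on the support of $\omega$. Fix polynomials $\ell_x$ for $x\in\operatorname{dom}g$, with $\ell_x(x)=1$ and $\ell_x=0$ on the rest of $\operatorname{dom}g$. If $P_0$ is a sufficiently good approximation and $g'$ is sufficiently close to $g$, then

$$P=P_0+\sum_{x\in\operatorname{dom}g}\big(g'(x)-\varepsilon q(x)-P_0(x)\big)\,\ell_x$$

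is within $C^2$ distance $\delta_1$ of $f_1$. The polynomial $P+\varepsilon q$ agrees with $g'$ on $\operatorname{dom}g$, which proves (b). □

## 5 Concluding Remarks

**Remark 5.1.** Our theorems establish existence only. They give no efficient construction, and no bound on the degree or on the second derivatives. In particular, they do not establish the assumption (A1) of [7], that the relaxation can be minimized efficiently. Whether a smooth relaxation can be evaluated in polynomial time from a value oracle for $g$ is left open. □

**Remark 5.2.** Strictness is not necessary for an individual function to have a smooth relaxation, as linear functions show. Example 3.1 shows that equalities in (2.1) can force incompatible equations between gradients. We do not know which patterns of equalities are harmless. □

**Remark 5.3.** In Example 3.2, some of the slacks in (2.1) tend to zero at infinity. We do not know whether an M-convex function on all of $H\cap\mathbf Z^n$ has a smooth relaxation when these slacks lie between two positive constants. The dimension argument of Section 4.2 needs a finite domain. □
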